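# Controllability by Pressure Alone in a Viscous Model of a Tree-Shaped Hydrogen Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cournot–Nash model of Dvurechensky et al. for a coupled hydrogen and electricity market, agents set both the flow and the pressure at every station, but pressure enters no objective. We ask what this free variable can achieve. We consider trees with a station at every leaf, a time-independent linearization, and a viscosity below an explicit threshold that does not involve the pipe lengths. We prove that unconstrained pressures steer any initial state exactly onto any trajectory, in any positive time, without changing that trajectory's station flows. Beyond a time depending only on the network, the $L^2$ cost is bounded uniformly in the viscosity. Neither the smallness condition nor the waiting time can be dropped. With all operational bounds in force, we deduce that variational equilibria, where they exist, have the same expected prices for all strictly admissible initial states with the same station flows.

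## 1 Introduction

A pipeline that carries hydrogen also stores it. The gas held in the pipes, called the line pack, lets firms produce hydrogen when renewable power is abundant and use it later. A market model that is to price this service must contain the dynamics of the gas. Dvurechensky, Geiersbach, Hintermüller, Kannan, Kater and Zöttl [1] proposed such a model in the form of a generalized Nash equilibrium problem (GNEP). Following [2], they add a small viscosity $\varepsilon$ to the linearized isothermal Euler equations. This doubles the number of boundary conditions. The inviscid system takes one condition per station, so the traded flows determine the pressure. The viscous system takes two, and in [1] pressure becomes a separate decision that costs nothing.

In this paper, we ask what agents can do with that decision if no trade is changed. One might expect its influence to be confined to thin layers at the stations, or to require ever larger pressures as $\varepsilon\to0$. We show that it gives exact control of the whole network, at an $L^2$ cost independent of $\varepsilon$ once the horizon is long enough (Theorem 3.3). This holds on every tree with a station at each leaf, for bounded time-independent friction and gravity coefficients, under the smallness condition (7). The theorem ignores the bounds on pressure and flow. Under the same hypotheses, it has two consequences for the fully constrained game at fixed $\varepsilon$. At a variational equilibrium, free and unlimited storage is worthless during periods in which the bounds are slack (Theorem 4.1). Moreover, expected prices at such equilibria do not depend on the initial line pack, among strictly admissible initial states with the same station flows (Theorem 4.2).

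Three lines of earlier work are relevant. The first concerns gas market games. A single viscous pipe is studied in [2], networks in [1], and an inviscid game with one control per station in [3]. The viscosity limit for scalar transport on networks is analyzed in [4]. To our knowledge, control by pressure with frozen flows has not been considered.

The second concerns parabolic systems with fewer boundary controls than boundary conditions. On an interval, constant or cascade couplings can be treated by the moment method [5–7], and a positive minimal control time may appear [6, 7]. Here the system lives on a network, the coupling is not of cascade type, and the spectrum is not explicit.

The third concerns control that is uniform in the viscosity. It was studied for scalar transport in [8–10], and the optimal times in the problem of [8] were recently found in [11]. The closest results to ours are [12], for scalar transport-diffusion equations on trees, and [13], for a single viscous string with constant coefficients and an interior control. We know of no earlier uniform result for a coupled system with variable coefficients on a network in which half of the boundary data are frozen.

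Our proof rests on a factorization of the viscous operator that respects the particular coupling conditions of [1]. We combine it with known tools: sidewise energy estimates on trees [14], infinite-order differential operators and Bézout identities in control [15, 16], Hörmander's solution of such identities [17], and a cutoff function as in [19]. The strategy of first making the state exponentially small and then applying an expensive control is used in [8, 9, 12].

Section 2 recalls the model. Section 3 contains the controllability theorem and its proof, and Section 4 applies it to equilibria. Open questions are collected in Section 5.

## 2 Equilibrium model

We recall the parts of the model in [1] that are needed below.

### 2.1 Network topology

The hydrogen network is a finite tree $\mathcal G^H=(\mathcal V^H,\mathcal E^H)$, and each pipe $e$ is identified with $[0,\ell_e]$. The *stations* $\mathcal V^H_\partial$ are the nodes at which hydrogen is produced, converted or sold. Their number is $n_h$. The remaining nodes form $\mathcal V_0^H$. We put $n^e(\nu)=-1$ if $e$ starts at $\nu$, $n^e(\nu)=1$ if $e$ ends at $\nu$, and $n^e(\nu)=0$ otherwise. The distance from a point $x$ to the nearest station is $d_\partial(x)$.

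### 2.2 Operational constraints

Let $\hat c$ be the speed of sound and $A$ the cross-sectional area. We replace the quantities $x,q,\varepsilon,\gamma_2$ of [1, Section 3.2] by $x/\hat c$, $\hat cq/A$, $\varepsilon/\hat c^2$, $\hat c\gamma_2/A$. Lengths are then travel times, and the state $y=(p,q)$ of pressure and flow satisfies

$$
p_t-\varepsilon p_{xx}+q_x=0,\qquad q_t-\varepsilon q_{xx}+p_x+\gamma_1q+\gamma_2p=0 \tag{1}
$$

on each pipe. The coefficients $\gamma_1,\gamma_2$ come from gravity and from linearizing the friction at a reference state. At each $\nu\in\mathcal V_0^H$,

$$
p\text{ and }q_x\text{ are continuous},\qquad \sum_e n^e(\nu)q^e(\nu)=\sum_e n^e(\nu)p_x^e(\nu)=0. \tag{2}
$$

The boundary and initial conditions are

$$
p(\nu,t)=\mathfrak p_\nu(t),\quad q(\nu,t)=\mathfrak q_\nu(t)\quad(\nu\in\mathcal V_\partial^H),\qquad y(0)=y_0. \tag{3}
$$

In the game, the state must also obey

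$$
0\le p^e\le p_e^{\max},\qquad 0\le q^e\le q_e^{\max}. \tag{4}
$$

### 2.3 The overall model

Agent $i\in\{1,\dots,N\}$ chooses $u_i=(r_i,\hat p_i)$, with all components in $H^1(0,T)$. The *trades* $r_i=(g_i,s_i,c_i)$ consist of generation, sales and conversion. They determine the station flows $\mathfrak q$ linearly. The capacity, net injection and power grid constraints of [1] require $r=(r_1,\dots,r_N)$ to lie in a fixed convex set, whose form plays no role here.

The station pressures are $\mathfrak p_\nu=\sum_i\hat p_{i\nu}$, where $0\le\hat p_{i\nu}\le p_e^{\max}$ for the pipe $e$ at $\nu$. The expected profit is

$$
f_i(u)=\int_0^T\sum_{\nu\in\mathcal V^s}s_{i\nu}\Big(\bar a_\nu-\bar b_\nu\sum_{j}s_{j\nu}\Big)\,dt-\mathrm{cost}_i(g_i,c_i). \tag{5}
$$

Here $\mathcal V^s$ is the set of sale nodes, $\bar a_\nu,\bar b_\nu\in L^\infty(0,T)$ are nonnegative, and the cost is linear. The expression in parentheses is the expected price at $\nu$. Thus $f_i$ depends only on the trades and is concave in $r_i$.

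Let $\mathfrak F(y_0)$ be the set of decisions that satisfy these constraints, whose boundary data match $y_0$ at $t=0$, and whose state satisfies (4). A point $\bar u\in\mathfrak F(y_0)$ is a *generalized Nash equilibrium* if no agent gains by a unilateral deviation within $\mathfrak F(y_0)$. It is a *variational equilibrium* if

$$
\sum_i f_i(u_i,\bar u_{-i})\le\sum_i f_i(\bar u)\qquad\text{for all }u\in\mathfrak F(y_0). \tag{6}
$$

This stronger notion is the one associated with the Nikaido–Isoda function used in [1].

## 3 Controllability by pressure

Section 3.1 fixes the framework. Section 3.2 states the main theorem and proves its first part, Section 3.3 proves the uniform bound, and Section 3.4 shows that restrictions on viscosity and time are needed. The bounds (4) are not imposed in this section.

### 3.1 Assumptions

We work with complex-valued functions. Real controls for real data are obtained by taking real parts. Let

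$$H=\prod_eL^2(e)^2,\qquad W=\prod_eH^2(e)^2,$$

and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$. Let $V$ consist of the $(p,q)\in\prod_eH^1(e)^2$ for which $p$ is continuous and $\sum_en^eq^e=0$ at every inner node. Its subspace $V_0$ consists of the elements vanishing at all stations. Acting pipe by pipe, define

$$
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \Gamma=\begin{pmatrix}0&0\\ \gamma_2&\gamma_1\end{pmatrix},\quad D=-J\partial_x,\quad \mathcal A=\varepsilon D^2+D-\Gamma .
$$

Then (1) reads $y_t=\mathcal Ay$. The basic observation is that the four conditions (2) say exactly that $y\in V$ and $Dy\in V$.

Let $D_N$ be the restriction of $D$ to $\{y\in V: q=0\text{ at all stations}\}$, and set

$$Z=\{y\in\operatorname{dom}D_N: Dy\in V\}.$$

This is a closed subspace of $W$ of finite codimension. We write $\operatorname{tr}y\in\mathbb C^{n_h}$ for the vector of station pressures of $y$, and $\mathcal A_0$ for the restriction of $\mathcal A$ to $Z\cap V_0$.

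**Assumption 3.1.**

(i) (Network) The stations are exactly the leaves of the tree $\mathcal G^H$.

(ii) (Linearization) The coefficients $\gamma_1,\gamma_2$ are real, bounded, measurable and independent of time. We set $\gamma=\operatorname{ess\,sup}(\gamma_1^2+\gamma_2^2)^{1/2}$.

(iii) (Viscosity) We have $0<\varepsilon\le1$ and

$$16\,\varepsilon\gamma\sqrt{n_h}\le1. \tag{7}$$

Condition (7) is mild. For $\hat c=10^3\,\mathrm{m/s}$, $\gamma\le1\,\mathrm s^{-1}$ and $100$ stations, it allows unscaled viscosities up to $6\cdot10^3\,\mathrm{m^2/s}$.

The following standard facts do not require (7). They are justified in Appendix A.

**Lemma 3.2.**

(i) *The operator $D_N$ is skew-adjoint.*

(ii) *The operator $\mathcal A_0$ generates a semigroup $S(t)$ that is holomorphic for $\operatorname{Re}t>0$, with*

$$\|S(t)\|\le\exp\Big(\gamma|t|+\frac{(\operatorname{Im}t)^2}{4\varepsilon\operatorname{Re}t}\Big). \tag{8}$$

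(iii) *Let $y_0\in H$ and $\mathfrak p,\mathfrak q\in H^1(0,T)^{n_h}$, and add a source $F\in L^2(0,T;H)$ on the right of (1). Then (1)–(3) has a unique weak solution $y\in C([0,T];H)\cap L^2(0,T;V)$, and*

$$\sup_t\|y(t)\|+\sqrt\varepsilon\,\|Dy\|_{L^2(0,T;H)}\le C\big(\|y_0\|+\|F\|_{L^2(0,T;H)}+\|(\mathfrak p,\mathfrak q)\|_{H^1}\big), \tag{9}$$

*where $C$ depends only on the network, $\gamma$ and $T$. If $y_0\in V$ matches the boundary data at $t=0$, then $y\in C([0,T];V)$, with continuous dependence on the data.*

### 3.2 Exact control to trajectories

We call a smooth function on $[0,T]$ *flat* if it vanishes with all its derivatives at both endpoints.

**Theorem 3.3.** *Suppose Assumption 3.1 holds. There are constants $C_0,T_0>0$, depending only on the tree and its pipe lengths, with the following property. Let $T>0$, let $y^*$ be a weak solution of (1)–(2) with boundary data $\mathfrak p,\mathfrak q\in H^1(0,T)^{n_h}$, and let $y_0\in H$.*

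(i) *There is a flat $\mathfrak w\in C^\infty([0,T])^{n_h}$ such that the solution with initial state $y_0$ and boundary data $(\mathfrak p+\mathfrak w,\mathfrak q)$ satisfies $y(T)=y^*(T)$, and*

$$\sup_t|\mathfrak w(t)|\le\exp\Big(\frac{C_0}{\varepsilon\min(T,1)}\Big)\|y_0-y^*(0)\|.$$

(ii) *If $T\ge T_0$, then $y(T)=y^*(T)$ can also be achieved by a flat $\mathfrak w$ with*

$$\|\mathfrak w\|_{L^2(0,T)}\le C\,\|y_0-y^*(0)\|,$$

*where $C$ depends only on the network and on $\gamma$, and not on $\varepsilon$.*

For $\varepsilon=0$ nothing of this kind is possible. The difference of two inviscid solutions with the same station flows evolves under the group generated by $D_N-\Gamma$, so distinct states never meet.

By linearity, we assume from now on that $y^*=0$ and $\mathfrak p=\mathfrak q=0$. The proof needs two preliminary results. Put

$$\Theta(\sigma)=\varepsilon^{-1}+(|\sigma|/\varepsilon)^{1/2},\qquad\sigma\in\mathbb C.$$

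A quantity is *moderate* if it is bounded by $e^{C\Theta(\sigma)}$, with $C$ depending only on the network. Sums and products of moderate quantities are moderate, and so are $\varepsilon^{-1}$, $\gamma$ and $|\sigma|$.

**Factorization.** Fix a station $\nu_0$ as the root. Let $d_0(x)$ be the distance to it and let $\Lambda=\max d_0$. Reversing a pipe and changing the sign of $q$ on it preserves $D$, $V$, $Z$ and $\gamma$. We may therefore orient all pipes away from $\nu_0$. For $\tau\ge0$ put $\|y\|_\tau=\|e^{-\tau d_0}y\|$.

For $\sigma\in\mathbb C$, let $\zeta$ be a square root of $1+4\varepsilon\sigma$ with $\rho:=\operatorname{Re}\zeta\ge0$, and let

$$k=k(\sigma)=\frac{\zeta-1}{2\varepsilon}.$$

Then $\varepsilon k^2+k=\sigma$, and hence

$$\sigma-\varepsilon D^2-D=(k-D)(\varepsilon D+1+\varepsilon k). \tag{10}$$

The first factor is the inviscid operator. The second will be inverted with zero flow at the stations. On the half-plane $\Pi=\{\operatorname{Re}\sigma\ge-1/(8\varepsilon)\}$ we have $\rho^2\ge\operatorname{Re}\zeta^2\ge1/2$.

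**Lemma 3.4.** *For every $\sigma\in\mathbb C$ there is an operator $R(\sigma):H\to Z$ of moderate norm with $(\sigma-\mathcal A)R(\sigma)=I$. The restriction of $R$ to $\Pi$ extends holomorphically to a neighborhood of $\Pi$.*

*Proof. Step 1: the first factor.* For $g\in H$, define $v=P(k)g$ by solving $(k-D)v=g$, that is $v_x=J(g-kv)$, pipe by pipe from $v(\nu_0)=0$. If a pipe ends at an inner node with value $(p,q)$ and $l$ pipes leave that node, start each of them with $(p,q/l)$. Then $v\in V$, the operator $P(k)$ is entire in $k$, and $|v|$ does not increase across nodes. Since $J$ is Hermitian and unitary,

$$\tfrac12\partial_x|v|^2\le|\operatorname{Re}k|\,|v|^2+|g||v|. \tag{11}$$

Let $m_e\in[1,n_h]$ be the number of stations lying beyond the pipe $e$. At an inner node, $m_e$ is the sum of the numbers $m_{e'}$ of the outgoing pipes. Put $w_\tau=m_ee^{-2\tau d_0}$ on $e$. The node terms then give

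$$\sum_e\int_e\partial_x(w_\tau|v|^2)\,dx\ge0.$$

For $\tau>|\operatorname{Re}k|$, this and (11) yield $(\tau-|\operatorname{Re}k|)\int w_\tau|v|^2\le\int w_\tau|g||v|$. This gives the first of the bounds

$$\|v\|_\tau\le\frac{\sqrt{n_h}}{\tau-|\operatorname{Re}k|}\|g\|_\tau,\qquad \|v\|_{L^\infty}\le\sqrt\Lambda\,e^{\tau\Lambda}\|g\|_\tau. \tag{12}$$

The second follows by integrating (11) along the path from the root.

*Step 2: the second factor.* Since $\operatorname{Re}(1+\varepsilon k)=(1+\rho)/2>0$, we may define

$$y=R_0(\sigma)g:=(\varepsilon D_N+1+\varepsilon k)^{-1}v.$$

Then $\varepsilon Dy=v-(1+\varepsilon k)y\in V$, so $y\in Z$. By (10), $(\sigma-\varepsilon D^2-D)y=g$.

Multiplication by $e^{-\tau d_0}$ preserves $\operatorname{dom}D_N$, and $e^{-\tau d_0}Dy=(D-\tau J)(e^{-\tau d_0}y)$. Skew-adjointness therefore gives

$$(1+\varepsilon\operatorname{Re}k-\varepsilon\tau)\|y\|_\tau\le\|v\|_\tau.$$

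Write $\rho_1=\min(\rho,1)$, so that $1+\varepsilon\operatorname{Re}k-\varepsilon|\operatorname{Re}k|=\rho_1$. We obtain

$$\|R_0(\sigma)\|_\tau\le\frac{\sqrt{n_h}}{K(\rho_1-\varepsilon K)}\qquad\text{for }\tau=|\operatorname{Re}k|+K,\quad 0<K<\rho_1/\varepsilon. \tag{13}$$

*Step 3: friction and gravity.* For $\rho>1/2$, the choice $K=\rho_1/(2\varepsilon)$ and (7) give

$$\|\Gamma R_0\|_\tau\le\frac{4\varepsilon\gamma\sqrt{n_h}}{\rho_1^2}\le\frac1{4\rho_1^2}<1.$$

Hence $R=R_0(I+\Gamma R_0)^{-1}$ is a holomorphic right inverse of $\sigma-\mathcal A$ on $\{\rho>1/2\}$. We use it where $\rho^2\ge1/2$. There $\|\Gamma R_0\|_\tau\le1/2$ and $\tau\le C\Theta$, so its norm on $H$ is moderate.

Where $\rho^2<1/2$, replace $P(k)$ by $(k-D_N)^{-1}$. As $|\operatorname{Re}k|=(1-\rho)/(2\varepsilon)$, the resulting operator satisfies

$$\|R_0\|\le\frac{2\varepsilon}{1-\rho}\cdot\frac2{1+\rho}\le8\varepsilon.$$

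The same formula then gives a right inverse with $\|R\|\le16\varepsilon$.

Finally, if $(\sigma-\mathcal A)y=f$, the inequality $\|y_x\|\le\frac\varepsilon2\|y_{xx}\|+\frac C\varepsilon\|y\|$ yields

$$\|y\|_W\le C\varepsilon^{-2}(1+|\sigma|)(\|y\|+\|f\|). \tag{14}$$

So $R$ is moderate as a map into $Z$. ∎

**An entire right inverse.** The operator $R$ is given by different formulas in two regions. We now replace it by a single entire function.

**Lemma 3.5.** *There is an entire function $E:\mathbb C\to\mathcal L(H,Z)$ of moderate norm with $(\sigma-\mathcal A)E(\sigma)=I$.*

*Proof.* Solve $(\sigma-\mathcal A)y=f$ separately on each pipe, with Cauchy data $\xi\in\mathbb C^{4|\mathcal E^H|}$ at the starting points. Write the solution as $y=\Phi(\sigma)\xi+\Psi(\sigma)f\in W$. The maps $\Phi$ and $\Psi$ are entire. They are moderate because $Y=(y,y_x/\Theta)$ satisfies $|Y_x|\le3\Theta|Y|+|f|$.

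Fix a bounded surjection $B:W\to\mathbb C^m$ with kernel $Z$, and a linear right inverse $B^+$. Both depend only on the network. Consider the entire moderate matrix $M=B\Phi$. For $a\in\mathbb C^m$, the function

$$y=B^+a-R(\sigma)(\sigma-\mathcal A)B^+a$$

solves the homogeneous equation on each pipe and satisfies $By=a$. Its Cauchy data therefore satisfy $M\xi=a$ and $|\xi|\le e^{C\Theta}|a|$. Thus all $m$ singular values of $M$ are at least $e^{-C\Theta}$.

Let $M_j=M\iota_j$ run through the $m\times m$ submatrices of $M$, where $\iota_j$ are the coordinate inclusions. Put $\Delta_j=\det M_j$. By the Cauchy–Binet formula,

$$\sum_j|\Delta_j|^2=\det(MM^*)\ge e^{-2mC\Theta}.$$

Lemma B.1 gives entire moderate functions $h_j$ with $\sum_j\Delta_jh_j=1$. Then $M^+=\sum_jh_j\iota_j\operatorname{adj}(M_j)$ is an entire moderate right inverse of $M$. The operator

$$E=\Psi-\Phi M^+B\Psi$$

satisfies $BE=0$ and $(\sigma-\mathcal A)E=I$. ∎

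**Proof of Theorem 3.3(i).** We may assume $T\le1$, since a flat control can be extended by zero. Write $E(\sigma)=\sum_jE_j\sigma^j$, with $\|E(\sigma)\|\le e^{C\Theta(\sigma)}$ and $C\ge1$. Cauchy's estimate on $|\sigma|=\varepsilon j^2/C^2$ gives

$$\|E_j\|\le e^{C/\varepsilon}\frac{(C_1/\varepsilon)^j}{(j!)^2},\qquad C_1=eC^2.$$

Let $a=9C_1/\varepsilon$, and let $\beta$ be the probability density on $(0,T)$ proportional to $\exp(-a/t-a/(T-t))$. The normalizing integral is at least $\frac T2e^{-8a/T}$. Set

$$\chi(t)=\int_t^T\beta(s)\,ds,\qquad F(t)=\beta(t)S(t)y_0.$$

Fix $t\in(0,T)$ and put $\delta=\min(t,T-t)$. On the disc $|z-t|\le\delta/2$ we have

$$\operatorname{Re}\Big(\frac1z+\frac1{T-z}\Big)\ge\frac2{3\delta},$$

and $\|S(z)\|\le e^{1/\varepsilon}$ by (8). With a new constant $C$, it follows that

$$\|F^{(j)}(t)\|\le j!\,(2/\delta)^j\,e^{-6C_1/(\varepsilon\delta)}\,e^{C/(\varepsilon T)}\|y_0\|.$$

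Using $(j+l)!\le2^{j+l}j!\,l!$, we find for every $l\ge0$

$$\sum_j\|E_jF^{(j+l)}(t)\|_W\le l!\,(4/\delta)^l\,e^{-2C_1/(\varepsilon\delta)}\,e^{C/(\varepsilon T)}\|y_0\|. \tag{15}$$

Thus $w=\sum_jE_jF^{(j)}$ is a flat element of $C^\infty([0,T];Z)$.

Comparing coefficients in $(\sigma-\mathcal A)E(\sigma)=I$ gives $-\mathcal AE_0=I$ and $\mathcal AE_j=E_{j-1}$ for $j\ge1$. Hence $w_t-\mathcal Aw=F$. Consequently

$$y(t)=\chi(t)S(t)y_0+w(t) \tag{16}$$

solves (1)–(2) with $y(0)=y_0$ and $y(T)=0$. Its station flows vanish, and its station pressures are $\mathfrak w=\operatorname{tr}w$. The cost estimate follows from (15) with $l=0$. ∎

For later use, note that (16) is continuous in $V$ if $y_0\in V_0$, and continuous in $Z$ if $y_0\in\operatorname{dom}\mathcal A_0$.

### 3.3 Proof of the uniform bound

In this subsection, $C$ may depend on the network and on $\gamma$, but not on $\varepsilon$. Put $K=4\sqrt{n_h}(1+\gamma)$. For $\varepsilon>1/(5K)$, part (ii) follows from part (i), applied on $[0,1]$. We therefore assume $\varepsilon K\le1/5$.

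We return to $R$, which on $\Pi$ obeys a much better bound than the one proved for $E$.

**Lemma 3.6.** *For $\sigma\in\Pi$ and $f\in H$,*

$$\|R(\sigma)f\|+|\operatorname{tr}R(\sigma)f|\le Ce^{\Lambda|\operatorname{Re}k(\sigma)|}\|f\|.$$

*Proof.* Take $\tau=|\operatorname{Re}k|+K$. Since $\rho_1-\varepsilon K\ge1/2$, estimate (13) gives $\|R_0\|_\tau\le1/(2+2\gamma)$. So $g=(I+\Gamma R_0)^{-1}f$ satisfies $\|g\|_\tau\le2\|f\|$. For $v=P(k)g$ and $y=R_0g=Rf$, we obtain from this and (12)

$$\|y\|+\|v\|_{L^\infty}\le Ce^{\Lambda|\operatorname{Re}k|}\|f\|.$$

To bound the pressure at a station, orient its pipe so that the station is at $x=0$. Let $y_+$ and $v_+$ denote the sums of the two components of $y$ and $v$, and put $\lambda=k+1/\varepsilon$. Then $y_+'=\lambda y_+-v_+/\varepsilon$. Since $q(0)=0$,

$$p(0)=e^{-\lambda x}y_+(x)+\frac1\varepsilon\int_0^xe^{-\lambda s}v_+(s)\,ds.$$

As $\varepsilon\operatorname{Re}\lambda\ge1/2$, this gives $|p(0)|\le|y_+(x)|+2\|v_+\|_{L^\infty}$. Averaging over $x$ finishes the proof. ∎

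The factor $e^{\Lambda|\operatorname{Re}k|}$ is unbounded on vertical lines. We compensate for it through the cutoff. Let $b=4\Lambda$, and let

$$\kappa(t)=\frac b{\sqrt{4\pi\varepsilon t^3}}\exp\Big(-\frac{(t-b)^2}{4\varepsilon t}\Big),\qquad t>0,$$

be the inverse Gaussian density. The classical formula

$$\int_0^\infty s^{-3/2}e^{-\alpha s-\alpha'/s}\,ds=\sqrt{\pi/\alpha'}\;e^{-2\sqrt{\alpha\alpha'}}\qquad(\alpha,\alpha'>0) \tag{17}$$

shows that its Laplace transform is $e^{-bk(\sigma)}$. Define

$$G(\sigma)=\int_0^\infty e^{-\sigma t}\kappa(t)S(t)\,dt.$$

This function is holomorphic for $\operatorname{Re}\sigma>\gamma-1/(4\varepsilon)$, which is a neighborhood of $\Pi$.

**Lemma 3.7.** *The quantity $Q(\sigma)=\|R(\sigma)G(\sigma)\|_{\mathcal L(H)}+\|\operatorname{tr}R(\sigma)G(\sigma)\|$ satisfies*

$$Q(\sigma)\le C\quad(\operatorname{Re}\sigma\ge2\gamma),\qquad Q(\sigma)\le Ce^{5\Lambda/\varepsilon-\Lambda|\sigma|^{1/2}}\quad(\sigma\in\Pi).$$

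*Proof.* Let $\sigma\in\Pi$, and assume $\operatorname{Im}\sigma\ge0$; the other case is symmetric. Put

$$\sigma'=\sigma-2\gamma,\qquad 2\theta_*=\arg(1+2\varepsilon\sigma')\in[0,\pi/2).$$

For $t=se^{-i\theta}$ with $0\le\theta\le\theta_*$, estimate (8) and the inequality $\gamma\le2\gamma\cos\theta$ give

$$\|e^{-\sigma t}\kappa(t)S(t)\|\le\frac{b\,e^{b/(2\varepsilon)}}{\sqrt{4\pi\varepsilon s^3}}\exp\Big(-\frac{c(\theta)\,s}{4\varepsilon\cos\theta}-\frac{b^2\cos\theta}{4\varepsilon s}\Big),$$

where

$$
\begin{aligned}
c(\theta)&=\cos2\theta+4\varepsilon\cos\theta\,\operatorname{Re}(\sigma'e^{-i\theta})\\
&=2\varepsilon\operatorname{Re}\sigma'+|1+2\varepsilon\sigma'|\cos(2\theta-2\theta_*).
\end{aligned}
$$

On $[0,\theta_*]$ we have $c(\theta)\ge c(0)=1+4\varepsilon\operatorname{Re}\sigma'>0$. We may therefore rotate the path of integration to $\theta=\theta_*$. By (17),

$$\|G(\sigma)\|\le2e^{-2\Lambda(\eta-1)/\varepsilon},\qquad \eta:=\big(|1+2\varepsilon\sigma'|+2\varepsilon\operatorname{Re}\sigma'\big)^{1/2}. \tag{18}$$

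Suppose first that $\operatorname{Re}\sigma'\ge0$, and write $\zeta'=\sqrt{1+4\varepsilon\sigma'}=\rho'+i\xi$. Then $\rho'^2\ge1+\xi^2$, so

$$|1+\zeta'^2|^2\ge4+4\xi^2(1+\xi^2)\ge(2+\xi^2)^2.$$

Hence

$$2\eta^2=|1+\zeta'^2|+\rho'^2-\xi^2-1\ge\rho'^2+1,$$

and therefore $\eta-1\ge(\rho'-1)/2=\varepsilon\operatorname{Re}k(\sigma')$. In the right half-plane, $\operatorname{Re}k\ge0$ and $|dk/d\sigma|=1/|\zeta|\le1$. Thus (18) gives $\|G(\sigma)\|\le Ce^{-2\Lambda\operatorname{Re}k(\sigma)}$, and Lemma 3.6 yields the first bound.

For general $\sigma\in\Pi$, we use the identity

$$\rho^2=|\tfrac12+2\varepsilon\sigma|+\tfrac12+2\varepsilon\operatorname{Re}\sigma.$$

The triangle inequality and $4\varepsilon\gamma\le1/2$ give $\rho^2\le\eta^2+1$, so $\eta\ge\rho-1$. Since $|\operatorname{Re}k|\le(\rho+1)/(2\varepsilon)$, Lemma 3.6 and (18) give $Q\le Ce^{\Lambda(5-\rho)/\varepsilon}$. On $\Pi$ we also have $\rho^2\ge\frac12|1+4\varepsilon\sigma|\ge2\varepsilon|\sigma|$. Hence $\rho/\varepsilon\ge|\sigma|^{1/2}$, which proves the second bound. ∎

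**Proof of Theorem 3.3(ii).** Fix a probability density $\beta_0\in C_c^\infty(0,1)$, and set

$$\chi(t)=\int_t^\infty(\kappa*\beta_0)(s)\,ds,\qquad F_0(t)=\beta_0(t)S(t)y_0,\qquad F(t)=(\kappa*\beta_0)(t)S(t)y_0.$$

By the semigroup law, the Laplace transforms satisfy $\widehat F=G\widehat F_0$. Also, $\|\widehat F_0\|\le Ce^{1/(8\varepsilon)}\|y_0\|$ on $\Pi$. Define

$$w(t)=\frac1{2\pi i}\int_{\operatorname{Re}\sigma=2\gamma}e^{\sigma t}R(\sigma)G(\sigma)\widehat F_0(\sigma)\,d\sigma.$$

By Lemma 3.7 and (14), the function $RG\widehat F_0$ decays in $Z$ faster than any power of $|\sigma|$, throughout $\Pi$. Hence $w\in C^\infty(\mathbb R;Z)$ and $w_t-\mathcal Aw=F$. Closing the contour to the right shows that $w(t)=0$ for $t\le0$. As before, $y=\chi Sy_0+w$ solves (1)–(2) with initial state $y_0$, zero station flows and station pressures $\operatorname{tr}w$.

Plancherel's theorem and the first bound of Lemma 3.7 give

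$$\int_0^\infty e^{-4\gamma t}|\operatorname{tr}w(t)|^2dt\le C\int_0^1\|F_0(t)\|^2dt\le C\|y_0\|^2. \tag{19}$$

Now move the contour to $\operatorname{Re}\sigma=-1/(8\varepsilon)$, and put $t_*=40\Lambda+1$. The second bound gives

$$\|w(t)\|+|\operatorname{tr}w(t)|+|\operatorname{tr}w_t(t)|\le Ce^{(t_*-t)/(8\varepsilon)}\|y_0\|.$$

Evaluating the Laplace transform of $\kappa*\beta_0$ at $-1/(8\varepsilon)$ gives, by Markov's inequality, $\chi(t)\le e^{(t_*-t)/(8\varepsilon)}$.

Let $T_1=t_*+8C_0$. On $[T_1,T_1+1]$, the state, the control and the derivative of the control are then bounded by $Ce^{-C_0/\varepsilon}\|y_0\|$. Switch the control off on this interval with a fixed smooth cutoff. By (9), the resulting state at time $T_1+1$ still has norm at most $Ce^{-C_0/\varepsilon}\|y_0\|$.

Part (i) steers this state to zero in one further unit of time, with a flat control bounded by $C\|y_0\|$. Together with (19), this proves (ii) with $T_0=T_1+2$, which depends only on the network. ∎

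### 3.4 Necessity of the restrictions

On a single pipe, condition (7) is optimal up to a constant factor among conditions that do not involve the length. On every network, the uniform bound requires a positive waiting time.

**Proposition 3.8.**

(i) *Let $\gamma_1\equiv\gamma$, $\gamma_2\equiv0$ and $\varepsilon\gamma>1$. There are a pipe length $\ell$ and an initial state on this pipe that cannot be steered to zero with $\mathfrak q=0$ in any time.*

(ii) *Suppose Assumption 3.1(i)–(ii) holds, and let $T<\max d_\partial$. There are $y_0\in H$ and $c>0$ such that, for all small $\varepsilon$, every $\mathfrak p\in H^1(0,T)^{n_h}$ steering $y_0$ to zero at time $T$ with $\mathfrak q=0$ satisfies $\|\mathfrak p\|_{L^2}\ge c\,\varepsilon^{-1/2}$.*

*Proof.* (i) Put $g=\varepsilon\gamma$. For $0<s<g-1$, define $\omega_\pm>0$, $\mu_\pm$ and $\sigma$ by

$$4\varepsilon^2\omega_\pm^2=g^2-(1\mp s)^2,\qquad 2\varepsilon\mu_\pm=-g-1\pm s,\qquad 4\varepsilon\sigma=s^2-(g+1)^2.$$

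Direct substitution gives $\mu_\pm=\sigma+\varepsilon\omega_\pm^2$ and $\mu_\pm^2+\gamma\mu_\pm+\omega_\pm^2=0$. Hence both pairs

$$(\varphi_\pm,\psi_\pm)=\Big(\cos\omega_\pm x,\ \frac{\mu_\pm}{\omega_\pm}\sin\omega_\pm x\Big)$$

solve the adjoint equations

$$\varepsilon\varphi''+\psi'=\sigma\varphi,\qquad\varepsilon\psi''+\varphi'-\gamma\psi=\sigma\psi.$$

The ratio $\omega_+/\omega_-$ tends to $1$ as $s\to0$, and to $\infty$ as $s\to g-1$. Choose $s$ so that it equals $3$, and let $\ell=\pi/\omega_-$. The difference $\phi=(\varphi,\psi)$ of the two pairs satisfies $\varphi=\varphi'=\psi=0$ at both ends.

For every solution with $\mathfrak q=0$, integration by parts now gives $(y(t),\phi)=e^{\sigma t}(y_0,\phi)$, whatever the pressures. So $y_0=\phi$ cannot be steered to zero.

(ii) Choose a real smooth $\phi_0\ne0$ with compact support inside a pipe, at distance greater than $T$ from all stations. Let

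$$\phi(t)=e^{t(-D_N-\Gamma^\top)}\phi_0.$$

This function lies in $C^1(\mathbb R;H)\cap C(\mathbb R;V)$ and is nonzero for every $t$. Its support spreads with speed at most one, by the energy estimate with weight $e^{\lambda(\operatorname{dist}(x,\operatorname{supp}\phi_0)-t)}$ as $\lambda\to\infty$. Put $y_0=\phi(T)$. Choose $T'>T$ so close to $T$ that $\phi(t)\in V_0$ on $[0,T']$ and

$$c_1:=\int_T^{T'}(y_0,\phi(t))\,dt>0.$$

Extend a null-controlled solution $y$ and its control by zero to $[0,T']$, and let $Y(t)=\int_0^ty$. Then $Y_t=\mathcal AY+y_0$, with $Y(0)=0$ and station pressures $\int_0^t\mathfrak p$. By (9),

$$\sqrt\varepsilon\,\|DY\|_{L^2(0,T';H)}\le C(1+\|\mathfrak p\|_{L^2}).$$

Testing with $\phi(s-t)$ gives, for $s\le T'$,

$$(Y(s),\phi_0)=\int_0^s(y_0,\phi(t))\,dt-\varepsilon\int_0^s(DY(t),D\phi(s-t))\,dt.$$

Since $Y(T')=Y(T)$, we obtain $c_1\le C\sqrt\varepsilon\,(1+\|\mathfrak p\|_{L^2})$. ∎

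*Remark 3.9.* In general, the pressure is needed at every station. On a single pipe with $\Gamma=0$, suppose that only the pressure at $x=0$ is used. Then

$$z=e^{-x/(2\varepsilon)}(p+q)-e^{x/(2\varepsilon)}(p-q)$$

solves $z_t=\varepsilon z_{xx}-z/(4\varepsilon)$ with zero boundary values. It is therefore unaffected by the control.

## 4 Consequences for equilibria

We now restore all constraints of Section 2 and the original orientation of the pipes. Assumption 3.1 holds, $\varepsilon$ is fixed, and initial states are real elements of $V$. The controls of Theorem 3.3 may be large, but by concavity an equilibrium can be tested with arbitrarily small multiples of them.

The results below concern any given equilibrium. We do not use the existence theorem of [1]. Its compactness argument needs the admissible set to be bounded in $H^1$, which pointwise bounds do not ensure.

### 4.1 The value of free storage

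Call a state *slack* on an open set $I\subset(0,T)$ if, for some $\delta>0$ and all $t\in I$,

$$\delta\le p^e\le p_e^{\max}-\delta,\qquad \delta\,d_\partial\le q^e\le q_e^{\max}-\delta\,d_\partial\qquad\text{on every pipe }e.$$

This allows stations to be idle or to run at full capacity.

Let $\mathfrak F_I(y_0)\supset\mathfrak F(y_0)$ be the set of decisions that become feasible after adding some smooth source $F$ to (1). We require $F$ to have compact support in $\bigcup_e(0,\ell_e)\times I$. In this larger set, any amount of gas may be removed from or added to the pipes during $I$, free of charge.

**Theorem 4.1.** *Suppose Assumption 3.1 holds, and let the state $\bar y$ of $\bar u\in\mathfrak F(y_0)$ be slack on $I$.*

(i) *If $\bar u$ is a variational equilibrium, then (6) holds for all $u\in\mathfrak F_I(y_0)$.*

(ii) *If $\bar u$ is a generalized Nash equilibrium and all pressures of agent $i$ are positive on $I$, then $f_i(u_i,\bar u_{-i})\le f_i(\bar u)$ whenever $(u_i,\bar u_{-i})\in\mathfrak F_I(y_0)$.*

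*Proof.* Let $u\in\mathfrak F_I(y_0)$ have source $F$, trades $r$ and state $y$. We first construct a solution $h\in C([0,T];Z)$ with source $F$ and zero station flows that vanishes outside a compact subset of $I$, with $\operatorname{tr}h$ smooth.

The support of $F$ meets only finitely many components of $I$, so by linearity it suffices to treat one of them. Choose an interval $[t_0,t_1]$ in that component, later than the support of $F$. For $t\le t_0$, let

$$h(t)=\int_0^tS(t-s)F(s)\,ds,$$

which is continuous with values in $\operatorname{dom}\mathcal A_0$. On $[t_0,t_1]$, steer $h(t_0)$ to zero by (16), and let $h=0$ afterwards.

Since $W$ embeds into $C^1$ on each pipe, the components of $h$ satisfy $|h^p|\le C$ and $|h^q|\le Cd_\partial$. The function

$$y^\theta=(1-\theta)\bar y+\theta y-\theta h$$

solves (1)–(2) without a source and starts at $y_0$. Its station flows are those of $r^\theta=(1-\theta)\bar r+\theta r$. Outside $I$ it satisfies (4) by convexity. On $I$ it does so for small $\theta>0$ by slackness.

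For (i), split the station pressures of $y^\theta$ equally among the agents. This gives an element of $\mathfrak F(y_0)$ with trades $r^\theta$. Apply (6) to it and use concavity.

For (ii), take $u=(u_i,\bar u_{-i})$, and let agent $i$ play

$$u_i^\theta=(1-\theta)\bar u_i+\theta u_i-\theta\,(0,\operatorname{tr}h).$$

On the support of $\operatorname{tr}h$, the equilibrium pressures of agent $i$ stay away from both bounds. So this deviation is feasible for small $\theta$, and

$$f_i(\bar u)\ge f_i(u_i^\theta,\bar u_{-i})\ge(1-\theta)f_i(\bar u)+\theta f_i(u_i,\bar u_{-i}).\qquad∎$$

### 4.2 Independence of the initial line pack

Call $y_0\in V$ *strictly admissible* if all inequalities in (4) are strict on every closed pipe.

**Theorem 4.2.** *Suppose Assumption 3.1 holds. Let $y_0$ be strictly admissible, and let $\bar u$ be a variational equilibrium for $y_0$. Let $y_0'\in V$ have the same station flows as $y_0$.*

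(i) *If $\|y_0'-y_0\|_V$ is small enough, there is a variational equilibrium for $y_0'$ with the same trades as $\bar u$.*

(ii) *If $y_0'$ is strictly admissible, however far from $y_0$, then every variational equilibrium for $y_0'$ has the same expected prices as $\bar u$. It also has the same individual sales almost everywhere on $\{\bar b_\nu>0\}$.*

*Proof.* By Lemma 3.2(iii), the state $\bar y$ of $\bar u$ stays at a positive distance from the bounds (4) on some interval $[0,\delta]$ with $\delta<T$.

Put $z=y_0'-y_0$. On $[0,\delta/2]$, let $h$ be the solution with $h(0)=z$, zero station flows, and station pressures that pass from $\operatorname{tr}z$ to zero through a fixed smooth cutoff. On $[\delta/2,\delta]$, steer $h$ to zero by (16), and let $h=0$ afterwards. Then $\operatorname{tr}h\in H^1(0,T)^{n_h}$ and $\sup|h|\le C\|z\|_V$.

Let $u'\in\mathfrak F(y_0')$ have trades $r'$ and state $y'$. For small $\theta>0$, the solution

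$$(1-\theta)\bar y+\theta y'-\theta h$$

starts at $y_0$ and satisfies (4). Splitting its station pressures equally gives an element of $\mathfrak F(y_0)$ with trades $\bar r+\theta(r'-\bar r)$. Differentiating (6) at $\theta=0$ yields

$$\sum_i\partial_{r_i}f_i(\bar r)(r_i'-\bar r_i)\le0\qquad\text{for all }u'\in\mathfrak F(y_0'). \tag{20}$$

If $\|z\|_V$ is small, then $\bar y+h$ satisfies (4), so the trades $\bar r$ are feasible for $y_0'$. By (20) and concavity, they form a variational equilibrium. This proves (i).

For (ii), let $u'$ be a variational equilibrium for $y_0'$. Then (20) also holds with the roles of $\bar u$ and $u'$ exchanged. Adding the two inequalities and using (5), we obtain

$$\int_0^T\sum_{\nu\in\mathcal V^s}\bar b_\nu\Big[\sum_i(s'_{i\nu}-\bar s_{i\nu})^2+\Big(\sum_i(s'_{i\nu}-\bar s_{i\nu})\Big)^2\Big]dt\le0.$$

Both assertions follow. ∎

*Remark 4.3.* Part (i) also yields equilibria in $H^1$. Suppose that the game without pipeline constraints has a time-independent variational equilibrium whose flows are carried by a strictly admissible stationary state $y_0$. Its trades then form a variational equilibrium of the full game for $y_0$, and hence for all nearby initial states with the same station flows.

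## 5 Conclusion

Under Assumption 3.1, the pressure decision in the model of [1] controls the entire state of the hydrogen network. For long horizons, it does so at a cost that stays bounded as the viscosity vanishes. The mechanism is visible in the mass balance

$$\frac d{dt}\sum_e\int_ep\,dx=\sum_{\nu\in\mathcal V_\partial^H}\sum_en^e(\nu)\,(\varepsilon p_x^e-q^e)(\nu).$$

Agents pay for the flux $q$, while the pressure gives them free access to the flux $\varepsilon p_x$. Theorems 4.1 and 4.2 show that this affects how the model values storage. A model meant to price line pack could prescribe one quantity per station, as in [3], or replace the pressure decision by the condition $p_x=0$.

Several questions remain open. We have not determined the optimal $T_0$, nor whether the factor $\sqrt{n_h}$ in (7) is needed. Our proof does not cover networks with cycles or the time-dependent reference states that [1] also allows.

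## Appendix A Function spaces

We prove Lemma 3.2. For $y=(p,q)$ and $\phi=(\varphi,\psi)$ in $V$, the inner node terms cancel under integration by parts, so

$$(Dy,\phi)+(y,D\phi)=-\sum_{\nu\in\mathcal V_\partial^H}\sum_en^e(\nu)\,(q\bar\varphi+p\bar\psi)(\nu).$$

(i) Let $\partial$ be the derivative on scalar functions that are $H^1$ on each pipe and continuous on the tree. It is closed and densely defined. Its adjoint is $q\mapsto-q_x$ on the functions with $\sum_en^eq^e=0$ at all nodes, including the leaves. Thus

$$D_N=\begin{pmatrix}0&\partial^*\\-\partial&0\end{pmatrix}$$

is skew-adjoint.

(ii) In the same way, $D_0=D|_{V_0}$ is closed and has adjoint $-D|_V$. So $\varepsilon D^2=-\varepsilon D_0^*D_0$ is self-adjoint and nonpositive on $Z\cap V_0$, with form domain $V_0$. The perturbation $D-\Gamma$ is bounded from $V_0$ to $H$. Hence $\mathcal A_0$ generates a semigroup that is holomorphic in the right half-plane, and it has maximal $L^2$ regularity with trace space $V_0$.

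For $y\in\operatorname{dom}\mathcal A_0$, the number $(Dy,y)$ is imaginary. For $|\theta|<\pi/2$ we therefore have

$$
\begin{aligned}
\operatorname{Re}\big(e^{i\theta}(\mathcal A_0y,y)\big)&\le-\varepsilon\cos\theta\,\|Dy\|^2+|\sin\theta|\,\|Dy\|\|y\|+\gamma\|y\|^2\\
&\le\Big(\frac{\sin^2\theta}{4\varepsilon\cos\theta}+\gamma\Big)\|y\|^2.
\end{aligned}
$$

This gives (8).

(iii) Let $L(t)=\sum_\nu\vartheta_\nu\,(\mathfrak p_\nu(t),\mathfrak q_\nu(t))$, where $\vartheta_\nu$ is a fixed smooth cutoff equal to one near $\nu$ and supported in the adjacent third of its pipe. A weak solution, with test functions in $V_0$, has the form $y=L+z$, where

$$z_t=\mathcal A_0z+F+\mathcal AL-L_t,\qquad z(0)=y_0-L(0).$$

The source in this equation is bounded in $L^2(0,T;H)$ uniformly for $\varepsilon\le1$. Existence, uniqueness and (9) follow from

$$\operatorname{Re}(\mathcal A_0z,z)\le-\varepsilon\|Dz\|^2+\gamma\|z\|^2.$$

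If $z(0)\in V_0$, maximal regularity gives $z\in C([0,T];V_0)$, with continuous dependence on the data. ∎

## Appendix B A Bézout identity

The following is Hörmander's argument [17]. We include it because the constants must not depend on $\varepsilon$. We use [18, Theorem 4.4.2] in this form: if $\psi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\psi}<\infty$, then $\bar\partial b=f$ has a solution with

$$\int|b|^2e^{-\psi}(1+|\sigma|^2)^{-2}\le\int|f|^2e^{-\psi}.$$

**Lemma B.1.** *Let $\Delta_j$ be finitely many entire functions, their number depending only on the network. Suppose that each $\Delta_j$ and $(\sum_j|\Delta_j|^2)^{-1}$ are moderate. Then $\sum_j\Delta_jh_j=1$ for some entire moderate functions $h_j$.*

*Proof.* The weight $\Theta$ is subharmonic and satisfies $\Theta\ge1+|\sigma|^{1/2}$. Moreover, $\Theta(\sigma')\le2\Theta(\sigma)$ if $|\sigma'-\sigma|\le1$. By Cauchy's estimate, the derivatives $\Delta_j'$ are moderate. Hence the functions

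$$\varphi_j=\bar\Delta_j\Big/\sum_l|\Delta_l|^2$$

and their derivatives $\bar\partial\varphi_j$ are moderate.

Solve $\bar\partial b_{jl}=\varphi_j\bar\partial\varphi_l$ with the weight $\psi=C\Theta$, where $C$ is so large that $|\varphi_j\bar\partial\varphi_l|^2e^{-\psi}\le e^{-|\sigma|^{1/2}}$. Put

$$h_j=\varphi_j+\sum_l(b_{jl}-b_{lj})\Delta_l.$$

From $\sum_j\Delta_j\varphi_j=1$ we get $\sum_j\Delta_jh_j=1$ and $\bar\partial h_j=0$. Also $\int|h_j|^2e^{-C'\Theta}\le C'$, with $C'$ depending only on the network. The mean value inequality on unit discs shows that $h_j$ is moderate. ∎
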